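# Tight limits for sequence submodularity with several weight functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation, detection and scheduling problems often reward a sequence by summing the marginal gains of a monotone submodular function, each multiplied by a weight attached to the element. Bernardini, Fagnani and Piacentini approximate such objectives within 1 − 1/e under a length bound. We study how far this guarantee extends when one sequence serves m types of users, each with its own function and weights. Under a length bound and with unrestricted weights, the optimal ratio is exactly (1 − 1/e)/m. Without a length bound, and when the weights that any two types give to an element differ by a factor of at most κ, it is exactly (κ + m − 1)/(mκ). The second ratio is attained by a randomized sort that never evaluates the objective. Both lower bounds hold unconditionally for polynomially many value queries. Under the Unique Games Conjecture, they also hold for explicitly given coverage functions.

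*Keywords:* Sequence submodularity, Lower bounds, Randomized algorithms, Recommender systems

## 1. Introduction

A list of recommendations is often shown to people with different tastes. The front page of a movie service, for example, is composed before the visitor is identified. A user who takes the first suitable movie never reaches a better one further down, so an item placed early for one audience can reduce the value of the list for another.

For a single type of user, the problem is well understood. Bernardini, Fagnani and Piacentini [1] show that the recommendation model of Ashkan et al. [2], and several detection and scheduling problems, lead to one kind of objective. It is built from a monotone submodular function F and a weight function g. Sorting by g is always optimal, and a greedy algorithm that respects this order achieves the ratio 1 − 1/e. Their method extends directly to several functions F, provided that these share the same g.

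In this paper, we determine what is lost when that condition is dropped. We consider sums of m such objectives and prove two tight results.

First, under a length bound and with unrestricted weights, the optimal ratio is (1 − 1/e)/m. This ratio is reached by running the algorithm of [1] for each type separately and keeping the best sequence. Thus, in the worst case, an efficient algorithm gains nothing by attending to more than one type. For two types, the limit is already about 0.316.

Second, suppose that all elements are to be ranked and that the types disagree on each weight by a factor of at most κ. The optimal ratio is then

$$\rho(m,\kappa)=\frac{\kappa+m-1}{m\kappa}=\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac1m .$$

Sorting by the weights of one type, or by the average weight, falls short of this value. We attain it by sorting according to a random maximum of the weights.

In both cases, the benchmark is the best *common* sequence, so the loss is computational. Optimality is unconditional in the value oracle model. For the explicit recommendation model, it assumes the Unique Games Conjecture.

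Section 2 reviews related work, and Section 3 states the problem and a running example. Section 4 collects facts about sorting. Section 5 presents the algorithm (Theorem 1 and Corollary 1). Section 6 constructs the conflicting weights behind the lower bounds, which are proved in Section 7 for value oracles (Theorem 2) and in Section 8 for recommender systems (Theorem 3). Section 9 concludes.

## 2. Related work

For monotone submodular set functions under a cardinality bound, the greedy ratio 1 − 1/e [3] is optimal for polynomially many value queries [4]. It is also optimal for explicit coverage functions unless P = NP [5]. Streeter and Golovin [6] and Alaei et al. [7] extend the ratio to sequences, under monotonicity conditions that element weights violate. For one weight function, the problem without a length bound is solved by Edmonds' greedy rule [8,2], and the problem with a length bound is treated in [1].

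Asadpour et al. [9] obtain 1 − 1/e for any number of user types that differ in their submodular functions and their patience. Kleinberg et al. [10] obtain 1/2 for the more general ordered-submodular functions. Those results cover weights attached to positions. Ours show that no ratio independent of m is possible when the types attach unrestricted weights to elements.

With coverage functions, our ranking problem is an ordering constraint satisfaction problem. Guruswami et al. [11] prove, under the Unique Games Conjecture, that a random ordering is optimal for each such problem of bounded arity. We use their theorem, but a reduction is needed because our constraints come with m known weight functions that an algorithm can exploit.

Several ingredients have precedents. We hide a set of unusually high value as in [4], and a set of unusually low value as in Svitkina and Fleischer [12]. Geometric weights offset by inverse scaling appear in Example 2 of [1] and in assortment optimization [13]. Lexicographic orders with reversed coordinates are used in [14] to obtain short common subsequences. The density shift in Theorem 1 is in the spirit of the perturbed leader analysis [15] and of K-norm mechanisms [16].

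## 3. Problem statement

Let Ω be a set of n elements. We consider sequences $S=(S_1,\dots,S_{|S|})$ of distinct elements and write $S|_1^k$ for the prefix of length k. A set function is evaluated on a sequence through the set of its elements. Given a monotone submodular function F with F(∅) = 0 and weights $g:\Omega\to[0,\infty)$, we put, following [1],

$$F_g(S)=\sum_{k=1}^{|S|}g(S_k)\,\big[F(S|_1^k)-F(S|_1^{k-1})\big].$$

An instance with m **types** consists of such functions $F^1,\dots,F^m$, positive weight functions $g_1,\dots,g_m$ and an integer T ≤ n. The goal is to maximize

$$J(S)=\sum_{i=1}^m F^i_{g_i}(S) \tag{1}$$

over sequences of length at most T. We denote the maximum by OPT and call the case T = n the **ranking problem**. Appending an element never decreases J, so one may equally require length exactly T. Allowing repetitions changes nothing, because a repeated element has no marginal gain.

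**Definition 1.** An instance has **disagreement at most κ** if $g_j(\sigma)\le\kappa\,g_i(\sigma)$ for all types i, j and all σ ∈ Ω.

This condition does not bound the ratio between the weights of different elements.

The weights are always given explicitly. In the value oracle model, a query A ⊆ Ω returns $F^1(A),\dots,F^m(A)$. An algorithm has **ratio** α if the expected value of its output is at least α·OPT on every instance.

### 3.1. Running example

Let Ω be a set of movies, each covering some genres. A visitor is of type i and wants genre ω with probability $r_{i,\omega}$. The visitor takes the first movie σ in the list that covers ω and is satisfied with probability $g_i(\sigma)$.

Let $F^i(A)$ be the sum of $r_{i,\omega}$ over the genres covered by A. Then Eq. (1) is the probability of satisfaction. For m = 1, this is the model in Section 8.2 of [1]. Up to scaling, every instance in which the $F^i$ are weighted coverage functions has this form.

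## 4. Preliminary results on sorting

For $w:\Omega\to[0,\infty)$, the Lovász extension of F is

$$\hat F(w)=\int_0^\infty F(\{\sigma: w(\sigma)>t\})\,dt .$$

It is monotone and positively homogeneous in w. For fixed w, the formula also shows that $A\mapsto\hat F(w\mathbb 1_A)$ is monotone and submodular. The following fact is standard [8,1].

**Lemma 1.** *If A is the set of elements of S, then $F_w(S)\le\hat F(w\mathbb 1_A)$. Equality holds if w is non-increasing along S.*

**Proof.** Put $\Delta_k=F(S|_1^k)-F(S|_1^{k-1})$. For B ⊆ A, submodularity gives $\sum_{k:S_k\in B}\Delta_k\le F(B)$, with equality if B is a prefix of S. Apply this to $B=A\cap\{w>t\}$ and integrate over t. □

Hence $\hat F^i(g_i)$ is the value that type i would obtain from a ranking made for it alone. The next example shows that two natural compromises miss ρ(2, κ) = (1 + 1/κ)/2.

**Example 1.** In the running example, take two equally likely types, each wanting one genre of its own. Movies a and a′ cover the genre of type 1, and movies b and b′ cover the genre of type 2. The weights $(g_1,g_2)$ are (κ, 1) for a and (1, κ) for b. Let κ > 1 and let ε > 0 be small. In both cases below, OPT = 2κ up to a common scaling.

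- Give a′ the weights (1 + ε)(1/κ, 1) and b′ the weights (1 + ε)(1, 1/κ). Sorting by either $g_1$ or $g_2$ yields κ + (1 + ε)/κ. The ratio tends to $(1+\kappa^{-2})/2$ as ε → 0.
- Give a′ the weights (1 + ε)(1, κ) and b′ the weights (1 + ε)(κ, 1). Sorting by the average, minimum or maximum weight yields 2(1 + ε). The ratio tends to 1/κ.

For κ = 2, these ratios are 5/8 and 1/2, while ρ(2, 2) = 3/4.

## 5. A randomized sorting algorithm

Suppose that the disagreement is at most κ. If κ = 1, sorting by the common weights is optimal. For κ > 1, we proceed as follows.

1. Choose a *leader* ℓ uniformly from {1, …, m}.
2. Draw an exponential variable X of rate κ − 1 and exponential variables $E_j$ of rate 1 for j ≠ ℓ, all independently. Put $\xi_\ell=X$ and $\xi_j=X-E_j$.
3. Output the ranking $S^\xi$ of Ω by non-increasing score $\max_j\xi_jg_j(\sigma)$, with ties broken by a fixed rule.

Some multipliers may be negative, but every score is positive almost surely. The functions $F^i$ are not used.

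**Theorem 1.** *Assume that the disagreement is at most κ, with κ > 1. For every type i and every monotone submodular F with F(∅) = 0,*

$$\mathbb E\big[F_{g_i}(S^\xi)\big]\ \ge\ \rho(m,\kappa)\,\hat F(g_i).$$

**Proof.** Put q = κ + m − 1, and write max x for the largest coordinate of $x\in\mathbb R^m$. The leader is the index of the largest coordinate of ξ. Multiplying the exponential densities, we find that ξ has density

$$\phi(x)=\frac{\kappa-1}{m}\exp\Big(\sum_j x_j-q\max x\Big)\quad\text{if }\max x>0, \tag{2}$$

and φ(x) = 0 otherwise.

For $x\in\mathbb R^m$, define

$$w_x(\sigma)=\max\{0,\ \max_j x_jg_j(\sigma)\},\qquad h(x)=\hat F(w_x).$$

The function h is non-negative and non-decreasing, and it vanishes when max x ≤ 0. Moreover, $h(x)\ge x_i\hat F(g_i)$ when $x_i\ge0$. Since h(ξ) is at most a constant times X, all expectations below are finite.

Let d be the vector with $d_i=\kappa$ and $d_j=1$ for j ≠ i, and fix t > 0. By Definition 1, $d_jg_j\le\kappa g_i$ for every j. Therefore $w_{\xi-td}\ge w_\xi-t\kappa g_i$. The quantity $F_w(S^\xi)$ is linear in w with non-negative coefficients, and $S^\xi$ is sorted by $w_\xi$. Lemma 1 thus gives

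$$h(\xi-td)\ \ge\ F_{w_{\xi-td}}(S^\xi)\ \ge\ h(\xi)-t\kappa\,F_{g_i}(S^\xi).$$

Taking expectations and changing variables, we obtain

$$t\kappa\,\mathbb E\big[F_{g_i}(S^\xi)\big]\ \ge\ \int_{\max x>0}h(x)\,\big[\phi(x)-\phi(x+td)\big]\,dx . \tag{3}$$

The coordinates of d sum to q. By Eq. (2), on the domain of integration,

$$\frac{\phi(x+td)}{\phi(x)}=\exp\Big(-q\,\big[\max(x+td)-\max x-t\big]\Big).$$

Every coordinate of d is at least 1, so this ratio is at most 1 and the integrand in Eq. (3) is non-negative. Where $x_i$ is the largest coordinate, the ratio equals $e^{-q(\kappa-1)t}$. Keeping only that region gives

$$t\kappa\,\mathbb E\big[F_{g_i}(S^\xi)\big]\ \ge\ \big(1-e^{-q(\kappa-1)t}\big)\,\mathbb E\big[h(\xi)\mathbb 1_{\ell=i}\big]\ \ge\ \big(1-e^{-q(\kappa-1)t}\big)\,\frac{\hat F(g_i)}{m(\kappa-1)} .$$

Dividing by tκ and letting t → 0 yields the factor q/(mκ) = ρ(m, κ). □

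**Corollary 1.** *The following ratios are achievable with polynomially many value queries:*

1. *ρ(m, κ) for the ranking problem with disagreement at most κ;*
2. *(1 − 1/e)ρ(m, κ) for any T, with disagreement at most κ;*
3. *(1 − 1/e)/m for any T and any weights.*

**Proof.** Put $f(A)=\sum_i\hat F^i(g_i\mathbb 1_A)$. By Lemma 1, $\mathrm{OPT}\le\max_{|A|\le T}f(A)$. The first statement follows by summing Theorem 1 over the types.

For the second, f is monotone and submodular, so the greedy algorithm [3] finds a set A with |A| ≤ T and f(A) ≥ (1 − 1/e)OPT. We then rank A as above.

For the third, some type contributes at least OPT/m to an optimal sequence. It suffices to run the algorithm of [1] for each type and keep the output with the largest value of J. □

## 6. Tables of conflicting weights

We now prepare to show that the first and third ratios in Corollary 1 are optimal. The hard instances group their elements into a constant number of categories, and elements of the same category have the same weights.

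**Definition 2.** A **table** consists of a set $\mathcal A$ of K categories, positive weights $\gamma_i(a)$, and a non-empty set $\mathcal P\subseteq\{1,\dots,m\}\times\mathcal A$ of **claims**.

- A category b is a **rival** of the claim (i, a) if $\gamma_i(b)<\gamma_i(a)$.
- The table has **gap** R > 1 if $\gamma_i(b)\le\gamma_i(a)/R$ whenever b is a rival of (i, a).
- In an ordering π of $\mathcal A$, the claim (i, a) is **safe** if none of its rivals precedes a.

For $y\in[0,1]^{\mathcal A}$, let $\bar y$ be the average of its coordinates, and put

$$W(y)=\max_\pi\ \frac1{|\mathcal P|}\sum_{(i,a)\text{ safe in }\pi}y_a .$$

We use two tables, both with m ≥ 2.

*Table I.* Let $\mathcal A=\{1,\dots,m\}$. Put $\gamma_i(i)=\kappa>1$ and $\gamma_i(a)=1$ for a ≠ i. The claims are the pairs (i, i). The gap and the disagreement are both κ.

*Table II.* For an integer L ≥ 2, let $\mathcal A=\{0,\dots,L-1\}^m$, and let every pair (i, a) be a claim. Put

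$$\gamma_i(a)=L^{e_i(a)},\qquad e_i(a)=(L-1-a_i)L^{i-1}+\sum_{j\ne i}a_jL^{j-1}.$$

Each $e_i$ is injective and integer-valued, so the gap is L.

**Lemma 2.** *For Table I, W(y) ≤ 1/m. For Table II, $W(y)\le\bar y/m+1/L$.*

**Proof.** In Table I, only the claim of the first category is safe.

In Table II, fix π. The categories with exactly one safe claim contribute at most $\sum_ay_a/(mK)=\bar y/m$.

Now suppose that (i, a) and (j, a) are both safe, with j ≠ i. Consider the line of L categories that agree with a outside coordinate i. As that coordinate grows, $\gamma_i$ decreases and $\gamma_j$ increases. Every other category on the line is therefore a rival of one of the two claims, so a comes first on this line in π.

For each i there are K/L such lines. Hence at most mK/L safe claims belong to categories with two or more safe claims. They contribute at most 1/L. □

**Definition 3.** A **realization** of a table assigns a category to each element of Ω. It also assigns to each claim (i, a) a monotone submodular function $C_{i,a}:2^\Omega\to[0,1]$. This function vanishes on ∅ and depends only on elements whose category is a or a rival of (i, a). The associated instance has $g_i(\sigma)=\gamma_i(b)$ for σ of category b, and

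$$F^i=\frac1{|\mathcal P|}\sum_{a:\,(i,a)\in\mathcal P}\frac{C_{i,a}}{\gamma_i(a)} .$$

Given a sequence S, let $u_{i,a}(S)$ be the total increase of $C_{i,a}$ at the positions occupied by category a. Let u(S) be the average of these quantities over all claims.

**Lemma 3.** *In a realization of a table with gap R, every sequence satisfies*

$$u(S)\ \le\ J(S)\ \le\ \frac1R+\Big(1-\frac1R\Big)u(S)\ \le\ 1 .$$

**Proof.** Consider the contribution of the claim (i, a) to $|\mathcal P|\,J(S)$. The increases of $C_{i,a}$ due to category a have coefficient 1 and sum to $u_{i,a}(S)$. Those due to rivals have coefficients in [0, 1/R] and sum to at most $1-u_{i,a}(S)$. Averaging over the claims gives the result. □

## 7. Lower bounds for value oracles

We realize a table by hiding a small set of elements in each category. The hidden elements serve the claims of their own category and barely affect the others. By contrast, relatively few ordinary elements exhaust every claim of which their category is a rival.

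**Theorem 2.** *Fix m ≥ 2 and ε > 0. No randomized algorithm making at most $2^{n^{1/8}}$ value queries has*

1. *ratio ρ(m, κ) + ε for the ranking problem with m types and disagreement at most κ, for any fixed κ > 1; or*
2. *ratio (1 − 1/e)/m + ε for the problem with m types, a length bound and unrestricted weights.*

*Both statements remain true if the ratio is required only for sufficiently large n.*

**Proof.** Fix a table and a large integer N. All asymptotic notation refers to N → ∞ with the table fixed.

*Construction.* Each category a has a set $\Omega_a$ of $2N^7$ elements, so $n=2KN^7$. Choose $O_a\subset\Omega_a$ of size $N^3$ uniformly at random. Put $\theta=1-N^{-3}$ and

$$\psi(z)=\begin{cases}\theta^z&0\le z\le N,\\ \theta^N\big(1-(z-N)N^{-3}\big)&N\le z\le N^3.\end{cases}$$

The decrements $\psi(z)-\psi(z+1)=\theta^{\min(z,N)}N^{-3}$ are positive and non-increasing.

For A ⊆ Ω, write $x=|A\cap(\Omega_a\setminus O_a)|$ and $z=|A\cap O_a|$, and define

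$$U_a(A)=\max\big\{\theta^{N^4},\ \theta^x\psi(z)\big\},\qquad B_a(A)=\max\Big\{0,\ 1-\frac{x+\min(z,N)}{N^2}\Big\}.$$

Finally, put

$$C_{i,a}=1-U_a\prod_{b\text{ rival of }(i,a)}B_b .$$

The product of two non-negative, non-increasing supermodular functions P and Q has the same three properties. Indeed, its decrement on adding σ to A is

$$[P(A)-P(A\cup\{\sigma\})]\,Q(A)+P(A\cup\{\sigma\})\,[Q(A)-Q(A\cup\{\sigma\})],$$

where each factor is non-negative and non-increasing in A. The maximum of a non-increasing supermodular function and a constant is also supermodular. Thus the functions $C_{i,a}$ form a realization.

*A good sequence.* List the $KN^3$ hidden elements in any order. Along this sequence, every $B_b$ is at least 1 − 1/N. The truncation in $U_a$ is inactive, since for large N,

$$\psi(N^3)=\theta^NN^{-2}\ge e^{-N}\ge\theta^{N^4}.$$

Each element of $O_a$ therefore increases each $C_{i,a}$ by at least $\theta^NN^{-3}(1-1/N)^K$. By Lemma 3, whenever $T\ge KN^3$,

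$$\mathrm{OPT}\ \ge\ \theta^N(1-1/N)^K=1-o(1). \tag{4}$$

*The reference instance.* Let a superscript 0 denote the same construction with every $O_a$ empty. Consider a sequence S with $x_a$ elements of category a, and put $y_a=1-\theta^{x_a}$. Let $\tau_a$ be the position of the $N^2$-th element of category a, or ∞ if there is none. Let π order the categories by non-decreasing $\tau_a$.

Every claim satisfies $u^0_{i,a}(S)\le1-U^0_a(S)\le y_a$. If the claim is not safe in π, some rival b has $\tau_b\le\tau_a$, and $B^0_b$ vanishes from position $\tau_b$ onward. Only the first $N^2$ elements of category a can then increase $C^0_{i,a}$, each by at most $N^{-3}$. Hence

$$u^0(S)\le W(y)+1/N .$$

For the first statement, take Table I and T = n. Lemmas 2 and 3 give

$$J^0(S)\le\rho(m,\kappa)+o(1). \tag{5}$$

For the second, take Table II with L > 4/ε and $T=KN^3$. If |S| ≤ T, concavity gives $\bar y\le1-\theta^{N^3}=1-1/e+o(1)$. The same lemmas yield

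$$J^0(S)\le\frac{1-1/e}{m}+\frac2L+o(1). \tag{6}$$

*Indistinguishability.* Fix a set A and a category a. Choose a fixed subset $A'\subseteq A\cap\Omega_a$ of size $\min(|A\cap\Omega_a|,N^4)$. Then

$$\Pr\big[|A'\cap O_a|\ge N\big]\le\binom{N^4}{N}\Big(\frac{N^3}{2N^7}\Big)^N\le2^{-N}.$$

Outside this event, $U_a$ and $B_a$ agree with $U^0_a$ and $B^0_a$ on A′. They then agree on A as well. This is immediate if $A'=A\cap\Omega_a$. Otherwise $|A'|=N^4$, and all four functions have already reached their minimum on A′.

Run a deterministic algorithm with at most $2^{n^{1/8}}$ queries on the reference instance, and let S be its output. The probability that the random instance differs from the reference on one of these queries, or on a prefix of S, is at most

$$K\big(2^{n^{1/8}}+n\big)2^{-N}=o(1).$$

When there is no difference, the algorithm also outputs S on the random instance, and $J(S)=J^0(S)$. Since J ≤ 1, its expected value is at most the right side of Eq. (5) or Eq. (6), respectively, plus o(1).

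Averaging over the random choices of an algorithm extends this bound to randomized algorithms. The bound then holds for some fixed choice of the sets $O_a$. Comparison with Eq. (4) completes the proof. □

**Remark 1.** The first bound uses only the weights 1 and κ. The weights in the second are far apart, but they depend only on m and ε.

## 8. Lower bounds for recommender systems

We now show that the same limits apply to the running example, in which all genres are listed in the input. We use two published results.

A *precedence constraint* c on a set V of variables consists of a variable v(c) and a set $Z(c)\subseteq V\setminus\{v(c)\}$. An ordering of V satisfies c if v(c) precedes every variable of Z(c).

**Fact 1** (Guruswami et al. [11]). *Assume the Unique Games Conjecture. For every δ > 0, given a list $\mathcal C$ of precedence constraints, it is NP-hard to distinguish the following cases:*

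- *(yes) some ordering satisfies at least a fraction 1 − δ of $\mathcal C$;*
- *(no) every ordering satisfies at most a fraction δ of $\mathcal C$.*

This is their theorem for the predicate "the first of r variables precedes the other r − 1", with r ≥ 4/δ. A random ordering satisfies this predicate with probability 1/r. Constraint weights are removed by rounding and repetition.

**Fact 2** (Feige [5], in the form given by Feige, Lovász and Tetali [17]). *For every δ > 0, given a family $\mathcal S$ of subsets of a set $\mathcal U$ and an integer $k\le|\mathcal S|$, it is NP-hard to distinguish the following cases:*

- *(yes) k members of $\mathcal S$ cover $\mathcal U$;*
- *(no) for every x, any x members cover at most a fraction $1-e^{-x/k}+\delta$ of $\mathcal U$.*

The last condition is vacuous for x > k ln(1/δ), so it concerns only a bounded range of x/k.

**Theorem 3.** *Assume the Unique Games Conjecture, and fix m ≥ 2 and ε > 0. For instances with m types whose functions $F^i$ are explicit weighted coverage functions, it is NP-hard to approximate*

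1. *the ranking problem with disagreement at most κ within ρ(m, κ) + ε, for any fixed rational κ > 1;*
2. *the problem with a length bound and unrestricted weights within (1 − 1/e)/m + ε.*

**Proof.** Fix a table, and then a small δ > 0. Apply the reductions behind Facts 1 and 2 to the same Boolean formula. Either both resulting instances are yes-instances or both are no-instances.

*Construction.* The movies are the triples $(c,a,s)\in\mathcal C\times\mathcal A\times\mathcal S$. Such a movie has category a and *variable* v(c).

Each claim (i, a) has its own copy of the set of genres $\mathcal C\times\mathcal U$. In this copy, the genre (c, ω) is covered by

- the movies (c, a, s) with ω ∈ s, and
- every movie whose category is a rival of (i, a) and whose variable belongs to Z(c).

Let $C_{i,a}$ be the fraction of these genres that are covered. This is a realization of polynomial size, and each $F^i$ is a weighted coverage function. We take T = n for Table I and $T=K|\mathcal C|k$ for Table II.

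*Yes-instances.* For every pair (c, a), select the k movies (c, a, s) given by a cover of $\mathcal U$. Arrange all selected movies by their variables, following an ordering that satisfies a fraction at least 1 − δ of the constraints. This sequence is feasible.

If c is satisfied, every genre (c, ω) of every claim (i, a) is first covered by a movie of category a. Lemma 3 gives OPT ≥ 1 − δ.

*No-instances.* Let S be any feasible sequence. For each category a, order V by first appearance among the movies of category a in S, placing absent variables last. Call a constraint *exceptional* if at least one of these K orderings satisfies it. At most a fraction Kδ of the constraints are exceptional.

For each c, let $y_a(c)$ be the fraction of $\mathcal U$ covered by the sets s such that (c, a, s) occurs in S. Let $\tau_a(c)$ be the first position of a movie with category a and variable in Z(c), or ∞ if there is none. Let $\pi_c$ order the categories by non-decreasing $\tau_a(c)$.

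Suppose that c is not exceptional and that a movie (c, a, s) occurs at position j. The ordering of V for category a violates c, so $\tau_a(c)<j$. If (i, a) is not safe in $\pi_c$, some rival b satisfies

$$\tau_b(c)\le\tau_a(c)<j .$$

All genres (c, ω) of that claim are then covered before position j, so category a is first on none of them. If (i, a) is safe, category a is first on at most a fraction $y_a(c)$ of them. Averaging over the claims and the constraints, we obtain

$$u(S)\ \le\ K\delta+\frac1{|\mathcal C|}\sum_{c\in\mathcal C}W\big(y(c)\big). \tag{7}$$

For Table I, Eq. (7) and Lemmas 2 and 3 give

$$J(S)\le\rho(m,\kappa)+K\delta .$$

For Table II, the length bound allows an average of at most k movies per pair (c, a). By Fact 2 and concavity, the average of $y_a(c)$ over all pairs is at most 1 − 1/e + δ. Eq. (7) and Lemmas 2 and 3 now give

$$J(S)\ \le\ \frac{1-1/e}{m}+\frac2L+(K+1)\delta .$$

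Choose L > 4/ε for Table II, and then δ sufficiently small in each case. An algorithm with either of the stated ratios would distinguish yes-instances from no-instances. □

## 9. Conclusions

A shared ordering of the elements is essential to the guarantee of [1]. With m unrestricted weight functions and a length bound, the optimal ratio falls from 1 − 1/e to exactly (1 − 1/e)/m. For the ranking problem with disagreement at most κ, it is exactly (κ + m − 1)/(mκ), and it is attained without evaluating the submodular functions. Both limits hold for value oracles and, under the Unique Games Conjecture, for explicit recommender systems.

We have not determined the optimal ratio when a length bound and a fixed bound κ > 1 are imposed together. Our results place it between (1 − 1/e)ρ(m, κ) and ρ(m, κ).
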